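# A Short Convergence Proof for Tikhonov Regularization of Solvable Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof that the Tikhonov regularized solutions of a solvable general nonlinear complementarity problem with continuous data are bounded and accumulate only at minimal norm solutions. The penalty exponents must be smaller than 1, but need not be ordered. The same inequality gives the rate $O(\sqrt\alpha)$ for a convergent sequence, under the usual source, Lipschitz and smallness conditions at its limit.

## 1. Introduction

Let $E^n$ be the $n$-dimensional Euclidean space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Matrices carry the operator norm. Given continuous maps $g,h:E^n\to E^m$, the general nonlinear complementarity problem asks for a point $x$ with

$$g(x)\le 0,\qquad h(x)\le 0,\qquad \langle g(x),h(x)\rangle=0, \tag{1.1}$$

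the inequalities being componentwise. Its solution set $S$ is assumed nonempty throughout. For a fixed $x^*\in E^n$, a point of $S$ nearest to $x^*$ is called an *$x^*$-minimal norm solution* ($x^*$-MNS).

The choice $m=n$, $g(x)=-x$, $h(x)=-G(x)$ gives the classical problem

$$x\ge0,\qquad G(x)\ge0,\qquad \langle x,G(x)\rangle=0. \tag{1.2}$$

Regularization of (1.2) by the perturbation $G(x)+\varepsilon x$ was analysed for $P_0$-functions $G$ by Facchinei and Kanzow [6] and by Sun [10]. The paper [1] avoids the $P_0$ assumption by minimizing a penalized Tikhonov functional. Related schemes for constrained optimization are treated in [2], [3].

To define the functional of [1], put $N=2m$ and

$$F=(g_1h_1,\dots,g_mh_m)^T,\qquad \varphi_i=\max\{0,g_i\},\qquad \varphi_{m+i}=\max\{0,h_i\},\qquad i=1,\dots,m.$$

Where $g\le0$ and $h\le0$, the products $g_ih_i$ are nonnegative, so their sum is zero only if each of them is zero. Hence

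$$S=\{x\in E^n:\ F(x)=0,\ \varphi_1(x)=\dots=\varphi_N(x)=0\}. \tag{1.3}$$

Fix real numbers $\mu_1,\dots,\mu_N<1$. For $\alpha>0$, let $x_\alpha$ be any global minimizer of

$$F_\alpha(x)=\|F(x)\|^2+\sum_{j=1}^N\alpha^{\mu_j}\varphi_j(x)+\alpha\|x-x^*\|^2. \tag{1.4}$$

A minimizer exists because $F_\alpha$ is continuous and $F_\alpha(x)\ge\alpha\|x-x^*\|^2$.

In [1] the exponents satisfy $0\le\mu_1<\dots<\mu_N<1$, and the convergence proof depends on this order. It views (1.1) as a vector optimization problem and recovers the constraints $\varphi_j=0$ one after another. At stage $j$ it compares with points satisfying the earlier constraints, divides by $\alpha^{\mu_j}$, passes to the limit, and identifies a constrained minimum of $\varphi_j$ with its global minimum. This is the only proof for (1.4) that I know; I have seen [2] and [3] only in abstract.

The observation of this note is that all these stages can be removed. A single comparison with a solution bounds every constraint violation by a constant times a positive power of $\alpha$. The comparison is the classical one for exterior penalty methods [7] and for Tikhonov regularization of nonlinear equations [4], [9]. What is contributed here is its direct use for (1.4), which disposes of the induction, the vector optimization problem and the ordering of the exponents.

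For the rate, the simplification is more modest. Conditions (i)–(iv) below go back to Engl, Kunisch and Neubauer [4], and the final completion of a square is standard [5, Chapter 10]. Ito and Jin [8] treat $\omega$ as a Lagrange multiplier, and their Lemma 2.3 gives the same constant for equations with convex constraints. I use that viewpoint and differentiate the Lagrangian along a segment. This one calculation replaces three steps of [1]: the rearrangement of the squared norms, the vector Taylor remainder estimate, and the preliminary bound $\|F(x_\alpha)\|=O(\alpha)$. No result from the cited works is used in the proofs.

## 2. Main results

By (1.3), $F_\alpha(y)=\alpha\|y-x^*\|^2$ for $y\in S$. Dividing $F_\alpha(x_\alpha)\le F_\alpha(y)$ by $\alpha$ therefore gives

$$\frac{\|F(x_\alpha)\|^2}{\alpha}+\sum_{j=1}^N\frac{\varphi_j(x_\alpha)}{\alpha^{1-\mu_j}}+\|x_\alpha-x^*\|^2\le\|y-x^*\|^2\qquad\text{for all }y\in S. \tag{2.1}$$

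Both theorems follow from this inequality. From now on, $\alpha_k>0$, $\alpha_k\to0$ and $x^k=x_{\alpha_k}$.

**Theorem 2.1.** *Let $g,h$ be continuous, $S\ne\emptyset$, and $\mu_j<1$ for all $j$. Then $\{x^k\}$ has a convergent subsequence, and each of its subsequential limits is an $x^*$-MNS of (1.1). If there is only one $x^*$-MNS $\tilde x$, then $x^k\to\tilde x$.*

*Proof.* Let $y\in S$. The terms on the left of (2.1) are nonnegative, so each is at most $\|y-x^*\|^2$. Since $1-\mu_j>0$, this gives

$$F(x^k)\to0,\qquad \varphi_j(x^k)\to0\quad(j=1,\dots,N),\qquad \|x^k-x^*\|\le\|y-x^*\|.$$

Thus $\{x^k\}$ is bounded and has a convergent subsequence. By continuity and (1.3), every subsequential limit $\bar x$ lies in $S$ and satisfies $\|\bar x-x^*\|\le\|y-x^*\|$. As $y\in S$ was arbitrary, $\bar x$ is an $x^*$-MNS. Finally, a bounded sequence in $E^n$ with only one subsequential limit converges to it. ∎

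**Theorem 2.2.** *In the setting of Theorem 2.1, let $\tilde x\in S$. Suppose that there are an open ball $U$ centred at $\tilde x$, a number $L>0$ and a vector $\omega\in E^m$ such that*

*(i) $F$ is differentiable in $U$;*

*(ii) $\|F'(\tilde x)-F'(z)\|\le L\|\tilde x-z\|$ for $z\in U$;*

*(iii) $\tilde x-x^*=F'(\tilde x)^*\omega$;*

*(iv) $L\|\omega\|<1$.*

*Then, whenever $x_\alpha\in U$,*

$$\|x_\alpha-\tilde x\|\le\frac{\|\omega\|}{\sqrt{1-L\|\omega\|}}\,\sqrt\alpha. \tag{2.2}$$

*In particular, $\|x^k-\tilde x\|=O(\sqrt{\alpha_k})$ if $x^k\to\tilde x$, which is the case when $\tilde x$ is the unique $x^*$-MNS.*

*Proof.* Put $e=x_\alpha-\tilde x$, $c=1-L\|\omega\|>0$, and

$$\Lambda(t)=\|\tilde x+te-x^*\|^2-2\langle\omega,F(\tilde x+te)\rangle,\qquad 0\le t\le1.$$

By (i), (iii) and then (ii),

$$\Lambda'(t)=2t\|e\|^2+2\big\langle\omega,\,[F'(\tilde x)-F'(\tilde x+te)]e\big\rangle\ge2ct\|e\|^2,$$

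so $\Lambda(t)-ct^2\|e\|^2$ is nondecreasing. Using $F(\tilde x)=0$ and (2.1) with $y=\tilde x$, we obtain

$$c\|e\|^2\le\Lambda(1)-\Lambda(0)\le-\frac{\|F(x_\alpha)\|^2}{\alpha}-2\langle\omega,F(x_\alpha)\rangle\le\alpha\|\omega\|^2,$$

where the last step is $\|F(x_\alpha)+\alpha\omega\|^2\ge0$. This is (2.2). If $x^k\to\tilde x$, then $x^k\in U$ for all large $k$, and the rate follows. ∎

**Remark 1.** Theorems 2.1 and 2.2 contain the two theorems of [1]. The proofs use only that the $\varphi_j$ are continuous and nonnegative and that (1.3) holds. They therefore also cover the variant with $\varphi_j^2$ mentioned in [1].

**Remark 2.** The condition $\mu_j<1$ cannot be relaxed to $\mu_j\le1$. Take $n=m=1$, $g(x)=x$, $h(x)=0$, $x^*=1$ and $\mu_1=1$. Then $F_\alpha(x)/\alpha=\max\{0,x\}+(x-1)^2$, so $x_\alpha=1/2$ for every $\alpha$, whereas $S=(-\infty,0]$.

**Remark 3.** The rate theorem of [1] does not redefine $\tilde x$. I read it as the limit from the preceding theorem, since the statement is false for an arbitrary $x^*$-MNS. Indeed, take $n=m=1$, $g(x)=\cos x$, $h(x)=-1$ and $x^*=0$. The $x^*$-MNS $\tilde x=\pi/2$ satisfies (i)–(iv) with $\omega=\pi/2$, $L=1/2$ and $U$ of radius 1, because $|1-\sin z|\le(z-\pi/2)^2/2$. But $F_\alpha$ is even, so all the minimizers $x^k$ can be chosen nonpositive, and then $|x^k-\tilde x|\ge\pi/2$.
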